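# Necessary and Sufficient Conditions for the Stationary Distributed Computation of Noncooperative Equilibria

Claude

*Autonomous unpublished manuscript*

*For unconstrained finite-dimensional convex games whose reaction slopes vary equicontinuously over known compact connected sets, the sign of a determinant decides whether a stable, stationary, best-response-consistent distributed algorithm exists.*

**Key Words**—Game theory; noncooperative equilibria; distributed algorithms; uncoupled dynamics; fixed point index.

**Abstract**—Convex $N$-player games with unconstrained finite-dimensional decisions are considered. Each player knows his own cost. Of the others he knows only that the Jacobians of their reaction functions lie in given compact sets and have a given modulus of continuity. The algorithms studied are stationary, use finite-dimensional private memory, exchange only tentative decisions, and let each player settle stably on his best response when the others stand still. If the sets are connected, it is shown that one such algorithm is stable and globally convergent in every game of the class if and only if $\det(I-B)>0$ for every matrix $B$ assembled from the sets. If the connected sets also contain zero, this is equivalent to uniqueness of equilibrium throughout the class. For arbitrary compact sets, and algorithms with stable linearizations, the exact condition is a homotopy condition on finitely many matrices. For convex sets with positive determinants, a derivative-free algorithm is given which tolerates inaccurate search.

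## 1. INTRODUCTION

A NASH EQUILIBRIUM is of limited use to players who cannot find it. Li and Başar (1987) asked when it can be found by players who do not know each other's costs and announce only their tentative decisions. They proved that the best response iteration succeeds under a contraction condition, even with inaccurate search. Contraction is far stronger than uniqueness of equilibrium, and it concerns one particular iteration. This leaves the question of which classes of games admit *some* stable algorithm of this kind.

Earlier work gives sufficient conditions on one side and counterexamples on the other. Rosen (1965) treated gradient play under a monotonicity condition, and Başar (1987) enlarged the domain of convergence of best responses by relaxation. Ghosh (2026) gives many convergence theorems for continuous best response dynamics, and shows that they can cycle even in strongly monotone games. Hart and Mas-Colell (2003) showed that uncoupled dynamics without memory cannot stabilize every unique equilibrium. Memory can remove this obstacle locally (Shamma and Arslan, 2005), and it permits approximate equilibrium play in most periods (Foster and Hart, 2018).

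The closest work is that of Toonsi and Shamma (2023, 2025) on finite games. For a given regular completely mixed equilibrium, they construct uncoupled dynamics with memory which stabilize it locally. They also exhibit pairs of games which cannot be stabilized together, and relate a best response requirement to strong stabilization in the sense of Youla *et al.* (1974). Their construction uses the data of the whole game, and covers a neighborhood of that game. For dynamics without memory, index $+1$ is necessary for stability (Demichelis and Ritzberger, 2003). Du (2026) proves a converse for generic symmetric two-player games, with a dynamic chosen for the game.

In this paper the question is settled for classes of nonquadratic games defined by a separate compact constraint on each player's reaction slope, together with a common modulus of continuity. Decisions are finite-dimensional, unconstrained and observed by all, and the algorithms are the stationary ones defined in Section 2. For connected slope sets, Theorem 1 shows that the sign of a determinant is the only obstacle to *global* convergence in *all* games of the class. For arbitrary compact slope sets, Theorem 2 gives the exact condition among algorithms with stable linearizations. In both cases, local stabilization of the quadratic games is already equivalent to global solution of the nonquadratic ones.

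The construction lets a player answer fast movements of the others as if he had a nominal cost, and slow movements according to his true cost. At intermediate speeds he imitates other costs that he might have had. Since every combination of such costs is again in the class, the players need not coordinate these imitations.

Section 2 formulates the problem. Section 3 states the two characterizations and proves necessity, and Section 4 constructs the algorithm. Section 5 treats convex slope sets and inaccurate search. Section 6 contains an example, Section 7 shows how a clock of period two removes the sign condition for connected sets, and Section 8 concludes.

## 2. PROBLEM FORMULATION

There are $N\ge2$ decision makers. DM$i$ chooses $u^i\in R^{d_i}$, the joint decision is $u\in R^n$, and $u^{-i}$ denotes the decisions of the others. Let $E_i$ be the matrix with $E_iu=u^i$. Norms are Euclidean unless stated otherwise.

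The cost $J^i(u)$ is strongly convex in $u^i$. Its minimizer in $u^i$ is the reaction function $L_i$, written $L_i(u)$ or $L_i(u^{-i})$. It is assumed continuously differentiable, as is the case when $J^i$ is $C^2$. Nash equilibria are the fixed points of $L=(L_1,\dots,L_N)$.

The *slope* $L_i'(u)$ belongs to the space $\mathcal M_i$ of $d_i\times n$ matrices whose $i$th block is zero. A tuple $(B_1,\dots,B_N)$ with $B_i\in\mathcal M_i$ is identified with the $n\times n$ matrix $B$ having these block rows.

*Definition 2.1.* Let $\mathcal B_i\subset\mathcal M_i$ be nonempty and compact, and put $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_N$. Let $\omega\ge 0$ be nondecreasing with $\omega(0+)=0$. The class $\mathcal G$ consists of all games such that
$$L_i'(u)\in\mathcal B_i,\qquad \|L_i'(u)-L_i'(v)\|\le\omega(\|u-v\|)\quad\text{for all } i,u,v .$$
Its *quadratic games* are those with
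$$J^i(u)=\tfrac12\|u^i-B_iu-\gamma_i\|^2,\qquad B\in\mathcal B,\ \gamma\in R^n. \tag{2.1}$$
□

A *rule* for DM$i$ has a memory $\xi^i$, consisting of a real vector and a variable with finitely many values, and operates by
$$u^i_k=g_i(\xi^i_k,u_k^{-i}),\qquad \xi^i_{k+1}=f_i(\xi^i_k,u^{-i}_k). \tag{2.2}$$
Here $g_i$ may depend on $u^j_k$ only for $j<i$, so that both simultaneous and sequential moves are covered. A pair $(\xi,v)$ with $f_i(\xi,v)=\xi$ is a *rest pair*.

*Definition 2.2.* A rule is *admissible* if the following hold.

(A1) If $u_k^{-i}=v$ for all $k$, then $u^i_k\to L_i(v)$ from every initial memory.

(A2) Near every rest pair $(\xi,v)$ the maps $f_i,g_i$ are continuous, and $\xi$ is a locally asymptotically stable fixed point of $f_i(\cdot,v)$.

An *algorithm* assigns an admissible rule to each player as an arbitrary function of his own cost. It may use $\mathcal B$ and $\omega$, but not the costs of the others. □

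In a given game, the rules define a closed loop map on the joint memory.

*Definition 2.3.* An algorithm *stabilizes* a game if the closed loop has a fixed point and all its fixed points are locally asymptotically stable. It *solves* the game if, in addition, $u_k$ converges to a Nash equilibrium from every initial memory.

It does either *regularly* if, moreover, $f_i,g_i$ are differentiable at rest pairs, and the derivatives of $f_i(\cdot,v)$ at rest pairs and of the closed loop at its fixed points have spectral radius less than one. □

*Remark 2.1.* Condition (A1) is the counterpart of Property 4.1 of Li and Başar (1987), and of the asymptotic best response property of Toonsi and Shamma (2025). It implies $g_i(\xi,v)=L_i(v)$ at rest pairs. Hence the decisions at any fixed point of the closed loop form a Nash equilibrium. □

Three classical facts will be used. The first two are in Ortega and Rheinboldt (1970), and the third is in Krasnosel'skii and Zabreiko (1984).

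(F1) (Hadamard.) A $C^1$ map $\Phi:R^n\to R^n$ with $\|\Phi'(u)^{-1}\|\le K$ for all $u$ is a bijection, and its inverse is $K$-Lipschitz.

(F2) (Ostrowski.) A fixed point at which a map has a derivative of spectral radius less than one is locally asymptotically stable.

(F3) At a locally asymptotically stable fixed point of a continuous map $F$ in Euclidean space, the local degree of $\xi-F(\xi)$ is $+1$.

By (F1), every game in $\mathcal G$ has exactly one equilibrium if
$$\det(I-B)\ne0\quad\text{for all }B\in\mathcal B. \tag{2.3}$$
If (2.3) fails, choosing $\gamma$ outside the range of $I-B$ gives a quadratic game with no equilibrium. Thus (2.3) is equivalent to existence and uniqueness throughout $\mathcal G$. By Remark 2.1, it is also necessary for stabilizing all the quadratic games.

## 3. EXISTENCE OF A STABLE DISTRIBUTED ALGORITHM

**Theorem 1.** Suppose that every $\mathcal B_i$ is connected or, more generally, that at most one player has both $d_i\ge2$ and a disconnected $\mathcal B_i$. Then the following are equivalent:

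(i) $\det(I-B)>0$ for all $B\in\mathcal B$;

(ii) some algorithm regularly solves every game in $\mathcal G$;

(iii) some algorithm stabilizes every quadratic game in $\mathcal G$.

The implication (iii) ⇒ (i) holds for arbitrary compact sets. □

A nonvanishing determinant has constant sign on a connected set, which gives the following consequence.

**Corollary 1.** Let every $\mathcal B_i$ be connected and contain $0$. Then some algorithm solves every game in $\mathcal G$ if and only if every game in $\mathcal G$ has a unique Nash equilibrium. □

For general compact sets a further notion is needed.

*Definition 3.1.* Nonempty finite sets $Q_i\subset\mathcal M_i$ are *unlinked* if each $q\in Q_i$ can be given a continuous path $h_i(q,\cdot):[0,1]\to\mathcal M_i$ from $0$ to $q$, in such a way that
$$I-\big(h_1(q_1,t),\dots,h_N(q_N,t)\big)$$
is invertible for every $t$ and every choice of $q_i\in Q_i$. □

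Thus each player must be able to deform his slope to zero without knowing which slopes the others are deforming.

**Theorem 2.** For arbitrary nonempty compact $\mathcal B_i$, the following are equivalent:

(a) all choices of nonempty finite subsets $Q_i\subset\mathcal B_i$ are unlinked;

(b) condition (2.3) holds, and there are unlinked finite sets $Q_i\subset\mathcal B_i$ and $\delta>0$ such that every point of $\mathcal B_i$ is within $\delta$ of $Q_i$ and
$$2\delta\sqrt N\,\max_{B\in\mathcal B}\|(I-B)^{-1}\|<1; \tag{3.1}$$

(c) some algorithm regularly solves every game in $\mathcal G$;

(d) some algorithm regularly stabilizes every quadratic game in $\mathcal G$. □

*Remark 3.1.* The familiar sufficient conditions correspond to the straight paths $h_i(q,t)=tq$. These work if every $B\in\mathcal B$ has spectral radius less than one, or if every $I-B$ has positive principal minors. Note, however, that $\mathcal G$ constrains each player separately. Conditions which tie the players' slopes together at related points, as the nonquadratic conditions of Rosen and of Li and Başar do, need not have this form. □

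*Remark 3.2.* Whether given finite sets of rational matrices are unlinked is decidable. The question is whether two points lie in the same component of a semialgebraic set (Basu *et al.*, 2006). □

The following lemma prepares the proof of Theorem 1.

**Lemma 1.** The open set $\Omega=\{B\in\mathcal M_1\times\dots\times\mathcal M_N:\det(I-B)>0\}$ is path connected.

*Proof.* Number the players so that $d_N$ is largest, and write
$$I-B=\begin{bmatrix}M&X\\Y&I\end{bmatrix},$$
where $M$ has identity diagonal blocks. After a small move within $\Omega$, each $d_i\times d_N$ block $X_i$ of $X$ has a right inverse $X_i^+$.

Fix this $X$. The affine map $(M,Y)\mapsto S=M-XY$ is onto the square matrices of order $n-d_N$: given $S$, take $Y_i=X_i^+(I-S_{ii})$ and $M=S+XY$. Also $\det(I-B)=\det S$. The matrices with positive determinant form a path connected set, and so does its preimage under a surjective affine map. Hence $(M,Y)$ can be moved to $(I,0)$ within $\Omega$. Finally $X$ can be scaled to zero, with determinant one throughout. □

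*Proof of Theorem 1.* The implication (ii) ⇒ (iii) is trivial.

*(i) ⇒ (ii).* By Theorem 2 it suffices to verify (a). If $d_i=1$, the determinant is affine in $B_i$, so $\mathcal B_i$ may be replaced by its convex hull without losing (i). All the sets are then connected, except possibly that of one player $e$.

For $i\ne e$, let $\mathcal O_i$ be the open $\eta$-neighborhood of $\mathcal B_i$ in $\mathcal M_i$. It is path connected. For small $\eta$, the determinant is positive whenever $B_e\in\mathcal B_e$ and $B_i\in\mathcal O_i$ for $i\neq e$. Fix $B^0\in\mathcal B$, and build the paths in three phases.

1. All players follow one path in $\Omega$ from $0$ to $B^0$, given by Lemma 1.
2. The others wait, while DM$e$ moves from $B^0_e$ to his point $q$, keeping the determinant positive.
3. DM$e$ waits, while every other DM$i$ moves within $\mathcal O_i$ from $B_i^0$ to his point $q$.

Only the second phase needs justification. Let the $d_e$ columns of $Z$ be a basis of the kernel of the other players' rows of $I-B^0$. As a function of $B_e$, the determinant is a nonzero multiple of $\det((E_e-B_e)Z)$.

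Choose the basis so that its last $d_e-r$ vectors span the kernel vectors supported on block $e$. Then the last $d_e-r$ columns of $(E_e-B_e)Z$ are fixed and independent, and the first $r$ columns are a surjective affine function of $B_e$. Modulo the fixed columns, positivity prescribes the sign of an $r\times r$ determinant. This defines a path connected set of matrices $B_e$, which is all of $\mathcal M_e$ if $r=0$. It contains $B_e^0$ and $q$, as required.

*(iii) ⇒ (i).* Condition (2.3) holds. Fix $B\in\mathcal B$, take $\gamma=0$, and let $\xi^*$ be a fixed point of the closed loop. Its decision is $u=0$. Near $(\xi^*,0)$ the finite parts of the memories are constant, so the local degree of
$$\Phi(\xi,u)=\big(\xi-f(\xi,u),\ u-g(\xi,u)\big)$$
can be considered. It will be computed in two ways. In each deformation below, $(\xi^*,0)$ is the only zero in a fixed small neighborhood.

Let $\hat u(\xi)$ solve the triangular system $u=g(\xi,u)$, so that the closed loop is $F(\xi)=f(\xi,\hat u(\xi))$. Deform the second component of $\Phi$ linearly to $u-\hat u(\xi)$. By triangularity it vanishes, throughout, exactly when $u=\hat u(\xi)$. Next move the argument $u$ of $f$ linearly to $\hat u(\xi)$, and then scale $\hat u$ to zero in the second component. The result is $(\xi-F(\xi),u)$, whose degree is $1$ by (F3).

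Alternatively, deform the second component of $\Phi$ linearly to $u-Bu$. Wherever the first component vanishes, $g(\xi,u)=Bu$ by Remark 2.1. Any zero therefore has $u=0$, and then $\xi=\xi^*$ by (A2). Next scale the argument $u$ of $f$ to zero. The result is $(\xi-f(\xi,0),(I-B)u)$. By (A2), (F3) and the product formula, its degree is $\operatorname{sign}\det(I-B)$.

Hence $\det(I-B)>0$. □

*Proof of Theorem 2.* The implication (c) ⇒ (d) is trivial. For (a) ⇒ (b), apply (a) first to singletons, which gives (2.3), and then to sufficiently fine finite nets. The implication (b) ⇒ (c) is proved in Section 4. It remains to show (d) ⇒ (a).

Again (2.3) holds. For $q\in Q_i$, consider the rule assigned to the cost $\frac12\|u^i-qu\|^2$. Every game made of these costs has the unique equilibrium $0$, so this rule has a rest pair with $v=0$. Select one for each $(i,q)$. Every combination of the selected memories is a fixed point of the corresponding closed loop.

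In coordinates centered at the selected memory, write the linearized rule as
$$\xi^i_{k+1}=F_i\xi^i_k+G_iu_k,\qquad u^i_k=P_i\xi^i_k+R_iu_k .$$
Here $G_i$ ignores block $i$, and $R_i$ involves only blocks $j<i$. Since $F_i$ has spectral radius less than one, one may define
$$h_i(q,t)=R_i+tP_i(I-tF_i)^{-1}G_i\in\mathcal M_i,\qquad 0\le t\le1. \tag{3.2}$$

First, $h_i(q,1)=q$. To see this, use a norm with $\|F_i\|<1$, start at the selected memory, and apply a small constant input $v$. By induction the memory stays within $O(\|v\|)$. It therefore differs from that of the linearized rule by $o(\|v\|)$, uniformly in $k$. Letting $k\to\infty$ and using (A1) gives $qv=h_i(q,1)v+o(\|v\|)$.

Next, suppose that $u^i=h_i(q_i,t)u$ for all $i$. Put $\xi^i=t(I-tF_i)^{-1}G_iu$. In stacked notation,
$$u=P\xi+Ru,\qquad \xi=t(F\xi+Gu)=t\,[F+G(I-R)^{-1}P]\,\xi .$$
The matrix in brackets is the derivative of the closed loop, and has spectral radius less than one. Thus $\xi=0$. Since $R$ is strictly block triangular, $u=0$.

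Finally, precede (3.2) by the path $sR_i$, $0\le s\le1$, along which the determinant is one. The sets $Q_i$ are unlinked. □

## 4. THE ALGORITHM AND ITS CONVERGENCE

The first step turns a homotopy into a stationary recursion, by spreading it over the past on a logarithmic scale. In the linear case this is related to semi-iterative methods (Eiermann *et al.*, 1985), and to the truncated logarithm with which Barvinok (2016) maps a disc into a thin neighborhood of $[0,1]$. Below, Lip denotes the Lipschitz constant.

**Lemma 2.** Let $T^t:R^n\to R^n$, $0\le t\le1$, be a finite linear combination of Lipschitz maps, with coefficients that are $C^2$ in $t$. Suppose that $T^0=0$, that $T^1x^*=x^*$, that
$$\sup_t\operatorname{Lip}(\partial_tT^t)+\sup_t\operatorname{Lip}(\partial_t^2T^t)\le\Lambda,$$
and that
$$\|x-y\|\le K\|x-y-(T^tx-T^ty)\|\quad\text{for all }x,y,t. \tag{4.1}$$
Let $S_l=\sum_{j=1}^l1/j$, choose $m$ with $S_m>6K\Lambda$, and put $t_l=S_l/S_m$ and $W_l=T^{t_l}-T^{t_{l-1}}$. Let $(x_k)_{k\ge0}$ satisfy
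$$x_k=\sum_{l=1}^mW_l(x_{k-l})+e_k,\qquad k\ge m.$$
If $e_k\to0$, then $x_k\to x^*$. If $e_k\equiv0$, then
$$\|x_k-x^*\|\le C\rho^k\max_{j<m}\|x_j-x^*\|,$$
where $C$ and $\rho<1$ depend only on $K,\Lambda,m$.

*Proof.* Put $w_l=1/(lS_m)$ for $l\le m$, and $w_l=0$, $W_l=0$ for $l>m$. For $l\le m$, $W_l=w_l\bar W_l$, where $\bar W_l$ is the mean of $\partial_tT^t$ over $[t_{l-1},t_l]$. For $l<m$,
$$\operatorname{Lip}(\bar W_l-\bar W_{l+1})\le w_l\sup_t\operatorname{Lip}(\partial_t^2T^t),\qquad w_lw_{l+1}\le w_l-w_{l+1}.$$
Hence $\operatorname{Lip}(W_l-W_{l+1})\le\Lambda(w_l-w_{l+1})$, and this bound is immediate for $l\ge m$. By telescoping,
$$\operatorname{Lip}W_l\le\Lambda w_l,\qquad \operatorname{Lip}(W_l-W_{l+h})\le\Lambda(w_l-w_{l+h}).$$

Let $k\ge2m$, $1\le h\le m$ and $j=k-h$. Put $U_l=W_l-W_{l+h}$. Both $\sum_{l\le h}W_l$ and $\sum_{l\le m}U_l$ equal $T^{t_h}$. Therefore
$$\begin{aligned}x_k-x_j-(T^{t_h}x_k-T^{t_h}x_j)={}&\sum_{l\le h}[W_l(x_{k-l})-W_l(x_k)]\\&-\sum_{l\le m}[U_l(x_{j-l})-U_l(x_j)]+e_k-e_j .\end{aligned}\tag{4.2}$$

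Define $\nu_k=\max_{1\le l\le m}\|x_k-x_{k-l}\|/\sqrt l$. One has $\sum_{l\le h}w_l\sqrt l\le2\sqrt h/S_m$. Using $\sqrt l-\sqrt{l-h}\le h/\sqrt l$, one also has
$$\sum_l(w_l-w_{l+h})\sqrt l=\sum_{l\le h}w_l\sqrt l+\sum_{l>h}w_l\big(\sqrt l-\sqrt{l-h}\big)\le\frac{4\sqrt h}{S_m}.$$
Apply (4.1) to (4.2), divide by $\sqrt h$, and maximize over $h$:
$$\nu_k\le\frac{2K\Lambda}{S_m}\nu_k+\frac{4K\Lambda}{S_m}\max_{1\le h\le m}\nu_{k-h}+2K\max_{0\le h\le m}\|e_{k-h}\|.$$
Since $4K\Lambda/(S_m-2K\Lambda)<1$, it follows that $\nu_k\to0$ when $e_k\to0$, and that the decay is geometric when $e_k\equiv0$. In the latter case the Lipschitz bounds control $\nu_m,\dots,\nu_{2m-1}$ by a constant times $\max_{j<m}\|x_j-x^*\|$. Finally, (4.1) with $t=1$ gives
$$\|x_k-x^*\|\le K\|x_k-T^1x_k\|\le K(\Lambda\sqrt m\,\nu_k+\|e_k\|).\qquad\square$$

Now assume (b) of Theorem 2, and introduce the compact sets
$$\Theta_i=\{(q,B_i)\in Q_i\times\mathcal B_i:\|B_i-q\|\le2\delta\}.$$
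To $\theta_i=(q,B_i)$ assign the path which follows $h_i(q,\cdot)$ during $[0,\frac12]$, and the segment from $q$ to $B_i$ during $[\frac12,1]$. For every $\theta=(\theta_1,\dots,\theta_N)$, the stacked path $H(\theta,t)$ has $I-H(\theta,t)$ invertible. On the first half this is Definition 3.1, and on the second it follows from (3.1).

Replace all these paths by their Bernstein polynomials in $t$, of one sufficiently high degree. This preserves the endpoints and the continuity in $\theta_i$, and by uniform convergence it preserves invertibility. Lemma 2 now applies to the linear maps $T^t=H(\theta,t)$, with $K$ and $\Lambda$ independent of $\theta$. It yields $m$ and continuous maps $W_{i,l}:\Theta_i\to\mathcal M_i$ such that
$$\sum_{l=1}^mW_{i,l}(q,B_i)=B_i,\qquad\|A(\theta)^j\|\le C_0\rho^j\quad(j\ge0). \tag{4.3}$$
Here $C_0\ge1$, $\rho<1$, and $A(\theta)$ is the companion matrix of $x_k=\sum_lW_l(\theta)x_{k-l}$.

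**Algorithm.** Fix a small $\varepsilon\in(0,1)$, and let $\sigma(x)=x/\sqrt{1+\|x\|^2}$. DM$i$ stores a point $q^i\in Q_i$, a base point $z^i\in R^n$, and a record of the last $m$ joint decisions. All are initially arbitrary. At stage $k$ he proceeds as follows.

(i) He computes $B_{i,k}=L_i'(z^i_k)$. If $\|B_{i,k}-q^i\|\ge2\delta$, he *switches* $q^i$ to a point of $Q_i$ nearest to $B_{i,k}$, with ties broken in a fixed way. He sets $\theta_{i,k}=(q^i,B_{i,k})\in\Theta_i$.

(ii) Using his record, he announces
$$u^i_k=L_i(z^i_k)+\sum_{l=1}^mW_{i,l}(\theta_{i,k})(u_{k-l}-z^i_k). \tag{4.4}$$

(iii) He records $u_k$, and sets $z^i_{k+1}=z^i_k+\varepsilon\sigma(u_k-z^i_k)$. □

*Remark 4.1.* Step (ii) tracks the equilibrium of a linearized game. Step (iii) is then a damped Newton step, in the spirit of Smale (1976), although no player knows the Newton matrix. The analysis uses the standard devices of slow variation (Desoer, 1970) and hysteresis (Morse *et al.*, 1992). In a quadratic game $z^i$ cancels from (4.4), and no switch occurs after the first stage. □

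*Proof of (b) ⇒ (c) in Theorem 2.* Constants denoted by $C$ depend neither on $\varepsilon$, nor on the game in $\mathcal G$, nor on the trajectory.

*Step 1: admissibility and local stability.* Suppose the others hold $v$ fixed. Their blocks $(z^i_k)^{-i}$ of the base point move along a segment towards $v$. The matrices $W_{i,l}$ ignore block $i$, so after $m$ stages
$$\|u^i_k-L_i(v)\|\le C\|(z_k^i)^{-i}-v\|.$$
Thus $u_k$ is bounded. So is $z^i_k$, because $z^i_{k+1}$ is a convex combination of $z^i_k$ and $u_k$. The weight on $u_k$ in this combination is therefore bounded below. Hence $(z_k^i)^{-i}\to v$, which proves (A1).

At a rest pair, $z^i$ and all recorded decisions equal $u$, and $\|L_i'(u)-q^i\|<2\delta$. No switch occurs nearby, so the rule is continuous there. The factors $u_{k-l}-z^i_k$ vanish at rest. Therefore (4.4) is differentiable at the rest pair, and by (4.3) its differential is $\sum_lW_{i,l}\,du_{k-l}$.

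The base points thus do not feed back in the linearization, and they contribute only the eigenvalue $1-\varepsilon$. With $v$ fixed, the linearized record is nilpotent. In the closed loop, the differences between the players' records vanish in $m$ stages, and the common record evolves by $A(\theta)$. All the spectral radii in Definition 2.3 are therefore less than one, and (F2) applies. A fixed point exists because the game has an equilibrium.

It remains to prove global convergence. Discard the first $m$ stages, so that all records are correct.

*Step 2: products of companion matrices.* Choose an integer $\tau$ with $C_0^{N+1}\rho^\tau\le\frac14$. Each base point moves by at most $\varepsilon$ per stage. Between two switches of DM$i$, his slope must change by at least $\delta$. Hence, if $\omega(\tau\varepsilon)<\delta$, any $\tau$ consecutive stages split into at most $N+1$ runs on which all $q^i$ are constant.

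Within a run the slopes vary by at most $\omega(\tau\varepsilon)$, and $A$ is uniformly continuous. For small $\varepsilon$, the product of the $A(\theta_k)$ over these $\tau$ stages is therefore within $\frac14$ of a product of at most $N+1$ powers as in (4.3). Its norm is thus at most $\frac12$.

Along the given trajectory, define the norms
$$|y|_k=\|y\|+\sum_{j\ge0}\|A(\theta_{k+j})\cdots A(\theta_k)y\|.$$
For some $\lambda<1$ independent of $\varepsilon$, of the game and of the trajectory, they satisfy
$$\|y\|\le|y|_k\le C\|y\|,\qquad|A(\theta_k)y|_{k+1}=|y|_k-\|y\|\le\lambda|y|_k. \tag{4.5}$$

*Step 3: error recursions.* Put $r^i_k=L_i(z^i_k)-E_iz^i_k$. The matrix $(B_{1,k},\dots,B_{N,k})$ belongs to $\mathcal B$, even though its rows are evaluated at different points. Hence there is a unique $\bar u_k$ with
$$(E_i-B_{i,k})(\bar u_k-z^i_k)=r^i_k\quad\text{for all }i. \tag{4.6}$$
Let $y_k=(u_{k-1}-\bar u_k,\dots,u_{k-m}-\bar u_k)$, and define
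$$a_k=\max_{i,j}\|z^i_k-z^j_k\|,\quad r_k=\max_i\|r^i_k\|,\quad b_k=|y_k|_k,\quad D_k=a_k+r_k+b_k.$$

Replacing $z_k^i$ by $z_k^j$ in (4.6) changes its left side by at most $Ca_k$. Since $(I-B)^{-1}$ is bounded on $\mathcal B$, this gives $\|\bar u_k-z^j_k\|\le C(a_k+r_k)$. Also, (4.3), (4.4) and (4.6) give
$$u_k-\bar u_k=\sum_lW_l(\theta_k)(u_{k-l}-\bar u_k). \tag{4.7}$$
Consequently
$$\|u_k-\bar u_k\|\le Cb_k,\qquad\|u_k-z^i_k\|\le CD_k. \tag{4.8}$$

Write the step of the base point as $\Delta^i=\varepsilon s^i_k(u_k-z^i_k)$, where $s^i_k=(1+\|u_k-z^i_k\|^2)^{-1/2}$. Since $\|\Delta^i\|\le\varepsilon$,
$$L_i(z^i_{k+1})=L_i(z^i_k)+B_{i,k}\Delta^i+\eta^i,\qquad\|\eta^i\|\le\omega(\varepsilon)\|\Delta^i\|\le C\varepsilon s_k^i\,\omega(\varepsilon)D_k .$$
Combining this with (4.6) yields the two identities
$$r^i_{k+1}=(1-\varepsilon s^i_k)r^i_k-\varepsilon s^i_k(E_i-B_{i,k})(u_k-\bar u_k)+\eta^i,$$
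$$(E_i-B_{i,k+1})(\bar u_{k+1}-\bar u_k)=\eta^i+(B_{i,k+1}-B_{i,k})(\bar u_k-z^i_{k+1}).$$
The second implies $\|\bar u_{k+1}-\bar u_k\|\le C\omega(\varepsilon)D_k$. By (4.7), $y_{k+1}$ is obtained from $A(\theta_k)y_k$ by adding $\bar u_k-\bar u_{k+1}$ to each block. In view of (4.5) and (4.8), there is a constant $C_1\ge1$, independent of $\varepsilon$, such that
$$\begin{aligned}b_{k+1}&\le\lambda b_k+C_1\omega(\varepsilon)D_k,\\ \|r^i_{k+1}\|&\le(1-\varepsilon s^i_k)r_k+\varepsilon s^i_kC_1\big(b_k+\omega(\varepsilon)D_k\big).\end{aligned}\tag{4.9}$$

*Step 4: a Lyapunov function.* Let $V_k=\max\{a_k,r_k,4C_1b_k\}$, so that $D_k\le3V_k$. Take $\varepsilon$ so small that also $12C_1^2\omega(\varepsilon)\le(1-\lambda)/2$. All the requirements on $\varepsilon$ involve only common data. From (4.9),
$$4C_1b_{k+1}\le\tfrac12(1+\lambda)V_k,\qquad\|r^i_{k+1}\|\le(1-\tfrac12\varepsilon s^i_k)V_k.$$

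By (4.8), all base points lie in the ball of radius $3CV_k$ about $u_k$. Put $\mu_k=(1+9C^2V_k^2)^{-3/2}$, and note that $s^i_k\ge\mu_k$. For $z$ in this ball, $\sigma'(u_k-z)$ is symmetric with eigenvalues in $[\mu_k,1]$. All players apply the same map $z\mapsto z+\varepsilon\sigma(u_k-z)$, so $a_{k+1}\le(1-\varepsilon\mu_k)a_k$. Altogether,
$$V_{k+1}\le\max\{\tfrac12(1+\lambda),\,1-\tfrac12\varepsilon\mu_k\}\,V_k.$$

Thus $V_k$ is nonincreasing, $\mu_k\ge\mu_0$, and $V_k\to0$ geometrically. By (4.8) the steps of the base points are summable. Since $a_k\to0$, the base points have a common limit, which is also the limit of $u_k$. Since $r_k\to0$, this limit is the Nash equilibrium. This completes the proofs of Theorems 1 and 2. □

## 5. CONVEX SLOPE SETS AND INACCURATE SEARCH

For convex sets, neither derivatives, nor switching, nor the modulus $\omega$ is needed.

**Theorem 3.** Suppose that $\mathcal B_i$ is convex whenever $d_i\ge2$, and that $\det(I-B)>0$ on $\mathcal B$. Then there are an integer $m$, weights $c_l\ge0$ with $\sum_lc_l=1$, and matrices $M_{i,l}\in\mathcal M_i$ with $\sum_lM_{i,l}=0$, all depending only on $\mathcal B$, such that the iteration
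$$u^i_k=\sum_{l=1}^m\big[c_lL_i(u_{k-l})+M_{i,l}u_{k-l}\big] \tag{5.1}$$
converges to the Nash equilibrium from every initial history, in every game with slopes in $\mathcal B$. The convergence is geometric, with a ratio depending only on $\mathcal B$. Convergence persists if the best responses are computed with errors tending to zero. □

*Proof.* As before, the sets with $d_i=1$ may be replaced by their convex hulls. Fix $B^0\in\mathcal B$ and a nondecreasing $C^2$ function $\beta$ with $\beta=0$ on $[0,\frac12]$ and $\beta(1)=1$. By Lemma 1 there is a $C^2$ path $M(t)$ in $\Omega$, $0\le t\le\frac12$, from $0$ to $B^0$, which is constant near $\frac12$. Continue it by $M(t)=(1-\beta(t))B^0$, and put
$$T^t(u)=\beta(t)L(u)+M(t)u.$$
The derivative of $T^t$ lies in $M([0,\frac12])\cup\mathcal B$, a compact subset of $\Omega$. So (F1) gives (4.1), and both $K$ and $\Lambda$ can be chosen independently of the game. Lemma 2 applies, with $c_l=\beta(t_l)-\beta(t_{l-1})$ and with $M_{i,l}$ the $i$th block row of $M(t_l)-M(t_{l-1})$. □

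## 6. AN ILLUSTRATIVE EXAMPLE: EXPANSIVE REACTIONS

Let two players choose decisions in $R^d$, and identify each slope with its nonzero block. Let $\mathcal B_1=\mathcal B_2$ consist of the matrices with positive determinant and singular values in $[\frac32,3]$. By polar decomposition these sets are connected. They allow, for instance, the nonlinear reactions $L_i(v)=2v+\psi_i(v)$ with $\|\psi_i'\|\le\frac12$.

By (F1), $L_1L_2$ expands distances by a factor of at least $\frac94$. The best response iteration therefore diverges in every game of the class, unless started at equilibrium. On the other hand,
$$\det(I-B)=\det(-B_1B_2)\,\det\big(I-(B_1B_2)^{-1}\big)$$
has the sign $(-1)^d$. By Theorem 1, **one algorithm solves the whole class if $d$ is even, and none does if $d$ is odd.**

To see the mechanism, take $d=2$ and $L_1(v)=2v$, $L_2(u)=2u$, which is the local form of an example of Hart and Mas-Colell (2003). Suppose each new decision is a convex combination of the player's earlier decisions and of best responses to averages of his opponent's decisions. If both first coordinates start at $1$ or above, they stay there. Thus no choice of averaging weights, speeds or order of moves reaches the equilibrium $0$.

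Now identify $R^2$ with the complex plane, let $a=3^{1/5}e^{\mathrm i\pi/5}-1$, and use
$$u_k=\sum_{l=1}^5c_lL_1(v_{k-l}),\qquad v_k=L_2(u_k),\qquad c_l=-\frac14\binom5la^l .$$
Since $(1+a)^5=-3$, these complex weights sum to one, and (A1) holds. The characteristic polynomial of the recursion for $u_k$ is $(\zeta+a)^5$, with $|a|\approx0.73$. The iteration converges.

The same class shows that a discontinuity, such as the selection of $q^i$ in Section 4, is unavoidable. Let $B_1=2I$ and $B_2=2O_\varphi$, where $O_\varphi$ is the rotation through $\varphi$. Block elimination deforms the loop $\varphi\mapsto I-B$ to $\operatorname{diag}(I,I-4O_\varphi)$, and then to $\operatorname{diag}(I,O_\varphi)$. This loop is not contractible in $GL_4(R)$.

If an algorithm regularly stabilized these games, and the linearized rule of DM2 depended continuously on $B_2$, then the paths (3.2) would contract the loop. So no such algorithm exists. In particular, no iteration (5.1) with fixed coefficients works for this class, and convexity cannot be replaced by connectedness in Theorem 3.

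## 7. ALGORITHMS OF PERIOD TWO

For connected sets, the sign condition is due entirely to stationarity. Say that an algorithm has *period two* if the maps in (2.2) may depend on the parity of $k$.

**Corollary 2.** Let every $\mathcal B_i$ be connected. Then every game in $\mathcal G$ has a unique Nash equilibrium if and only if there is an algorithm of period two, satisfying (A1), whose decisions converge to a Nash equilibrium from every initial memory in every game of $\mathcal G$. It can be chosen so that all fixed points of the two-stage closed loop map are locally asymptotically stable.

*Proof.* Convergence in all quadratic games implies (2.3), and hence uniqueness. Conversely, under (2.3) the determinant has constant sign on $\mathcal B$. If it is positive, Theorem 1 applies.

If it is negative, give DM1 and DM2 auxiliary scalar decisions $w^1,w^2$, and add $\frac12(w^1-2w^2)^2$ and $\frac12(w^2-2w^1)^2$ to their respective costs. This multiplies the determinant by $-3$ and preserves connectedness. The algorithm of Section 4 therefore solves the enlarged class, whose equilibria have $w=0$.

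Carry out one of its stages in every two. For $i=1,2$, DM$i$ announces first $u^i+w^i\mathbf e$ and then $u^i-w^i\mathbf e$, where $\mathbf e$ is the first unit vector. The other players announce $u^i$ twice. Everyone recovers $(u,w)$ from the half sum and the half difference, so convergence and stability are inherited. If the others stand still, their decoded auxiliary decisions are zero. Then $w^i\to0$, and (A1) is inherited as well. □

## 8. CONCLUSIONS

For the classes of convex games and stationary algorithms defined in Section 2, the contraction condition of Li and Başar has been replaced by conditions that are both necessary and sufficient. With connected slope sets, stable distributed computation requires exactly uniqueness of equilibrium throughout the class and a positive sign. Knowledge of the parity of the stage removes the sign requirement.

Three matters remain open. First, it is not settled here whether positive determinants imply unlinking when two or more players have vector decisions and disconnected slope sets. Second, the recall supplied by Lemma 2 is of order $e^{6K\Lambda}$, so the results establish existence and not efficiency. Third, constrained decisions, and networks in which only neighbors are observed, would require a different global argument.
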